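\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{An Exact Alignment Law for Tempered Fractional Gradient Descent: Application to Separable Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tempered Fractional Gradient Descent (TFGD) comes with an ``alignment coefficient'' $d_{\alpha,\lambda}=(1-e^{-\lambda})^{-\alpha}$, and was first tested on a separable dataset, where the logistic loss has no minimizer. This paper asks which classifier the iterates align with, and when. We answer for every separable dataset, every constant step size, and full or random batches. Let $A_k$ be the sum of the first $k$ memory weights. As $k\to\infty$ and $\lambda\to0$, at any relative speed,
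\[
\theta_k\sim A_k\,V\!\left(\frac{\log k}{A_k}\right).
\]
After a change of variables, $V$ is the projected gradient flow of the hard-margin support vector machine (SVM), started from a separator selected by the untempered method. With full batches, that separator has suboptimal margin for almost every dataset. Reaching a fraction $1-\eps$ of the best margin then takes $\exp((t_\eps+o(1))d_{\alpha,\lambda})$ steps, where $t_\eps$ is read off from $V$ and has worst-case order $\eps^{-1/2}$. Thus the alignment coefficient is, up to a constant factor, the logarithm of the alignment time.
\end{abstract}

\section{Introduction}\label{sec:intro}

On separable data, infinitely many linear classifiers drive the logistic loss to zero, and the optimizer chooses among them. Naifar \cite{naifar} proposed TFGD, which weights past gradients by a power law of order $\alpha$ with an exponential cutoff of rate $\lambda$. The total weight $d_{\alpha,\lambda}$ is called the alignment coefficient there and is interpreted as a speed-up. The test problem is the Breast Cancer Wisconsin data, which its documentation reports to be linearly separable \cite{wdbc}. Bounds that involve a minimizer do not apply to such data. We therefore ask which classifier TFGD holds at step $k$, and how $d_{\alpha,\lambda}$ enters the answer.

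Gradient descent converges in direction to the SVM \cite{soudry,ji}. This remains true for stochastic gradients \cite{nacson} and, on non-degenerate data, for every constant step size \cite{wbl}. The closest earlier work is that of Wang et al.\ \cite{wang}, who prove it for heavy-ball momentum under a step-size restriction. Later work concerns faster decay of the loss \cite{wbty,kale,gong} and early alignment of plain gradient descent \cite{bao}. Studies of fractional or general memory concern convergence rates \cite{aggarwal,lee,yarotsky} or modified losses \cite{cattaneo}. We know of none that determines the classifier along a run with long memory. This paper makes three contributions.

\medskip
1. \textbf{Alignment Law}: Theorem \ref{thm:law}, the main result, gives the leading order of $\theta_k$ for small $\lambda$, uniformly over all large $k$. The direction freezes at a separator $v_\star$ for exponentially many steps. It then follows the projected gradient flow of the SVM problem in the time $\log\log k-\log d_{\alpha,\lambda}$.

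2. \textbf{Alignment Time}: Theorem \ref{thm:time} identifies the exact exponent of the time needed to approach the best margin. Its worst case is of order $d_{\alpha,\lambda}/\sqrt\eps$, with constants independent of the sample size, the dimension and the margin.

3. \textbf{Fixed Tempering}: Theorem \ref{thm:fixed} gives an explicit bound on the angle to the SVM for all $\lambda$ and all step sizes. Theorem \ref{thm:untempered} shows that at $\lambda=0$ the loss decays as $\exp(-\Theta(k^\alpha))$.

\subsection*{Comparison with Earlier Work}
\begin{itemize}
\item \textbf{Vs.\ Momentum Analyses}: In our notation, \cite{wang} treats $\alpha=1$ with $\eta d_{1,\lambda}$ below a data-dependent constant, where $\eta$ is the step size. We allow all $\alpha\in(0,1]$ and all $\eta$, and describe the trajectory when $\eta d_{\alpha,\lambda}\to\infty$. We do not need the non-degeneracy assumption of \cite{wbl}.
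\item \textbf{Vs.\ Large-Step Methods}: Kale et al.\ \cite{kale} obtain stretched-exponential loss decay with exponent $1/3$ from increasing steps. Gong and Li \cite{gong} use a step size tied to the target accuracy. Here any fixed step gives exponent $\alpha$, although our constant in the exponent is not explicit.
\item \textbf{Borrowed Ideas}: Lemma \ref{lem:key} combines the entropy bound used in \cite{ji} with the convexity argument behind Zames--Falb multipliers \cite{zf} and anytime online-to-batch conversion \cite{cutkosky}. It is applied as in Novikoff's perceptron proof \cite{novikoff,wbty}. For $\alpha=1$, Theorem \ref{thm:untempered} is a discrete, stochastic analogue of results on cone potentials \cite{gutkin,gorni}. The path $V$ is a sweeping process of Moreau \cite{moreau}. Joint limits of scale and training time were used for diagonal networks in \cite{moroshko,pesme}.
\end{itemize}

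Sections \ref{sec:prelim} and \ref{sec:assumptions} fix the setting, and Section \ref{sec:results} proves the results. Section \ref{sec:impl} covers two other forms of TFGD that appear in \cite{naifar}. Section \ref{sec:app} solves an imbalanced example, and Section \ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}[Loss and Margins]
Let $z_1,\dots,z_n\in\mathbb{R}^p$ be feature vectors multiplied by their labels $\pm1$. Put $\ell(x)=\log(1+e^{-x})$, $\sigma(x)=-\ell'(x)=1/(1+e^x)$, and
\[
\cL(\theta)=\frac1n\sum_i\ell(\ip{z_i}{\theta}),\qquad
G(\theta)=\frac1n\sum_i\sigma(\ip{z_i}{\theta}),\qquad
\mu(\theta)=\min_i\ip{z_i}{\theta}.
\]
Let $P_t=\{w:\mu(w)\ge t\}$. For separable data, the SVM $\hat w$ is the point of least norm in $P_1$. The best margin is $\gamma=1/\|\hat w\|$, and $\bar w=\gamma\hat w$. A support vector is a $z_i$ with $\ip{z_i}{\hat w}=1$.
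\end{definition}

\begin{definition}[TFGD Update Rule]\label{def:update}
Fix $0<\alpha\le1$ and $\eta>0$, and let $\lambda\ge0$. Define weights by $\sum_{j\ge0}c_jx^j=(1-e^{-\lambda}x)^{-\alpha}$. Given probability vectors $\omega_k\in\mathbb{R}^n$, the batches, set $\theta_0=0$ and
\begin{equation}\label{eq:update}
\theta_{k+1}=\theta_k+\eta\sum_{j=0}^kc_ju_{k-j},\qquad
u_k=\sum_i\omega_{k,i}\,\sigma(\ip{z_i}{\theta_k})\,z_i .
\end{equation}
Write $A_k=\sum_{j<k}c_j$ and, for $\lambda>0$, $d=d_{\alpha,\lambda}=\lim_kA_k=(1-e^{-\lambda})^{-\alpha}$.
\end{definition}

This is the generating function from which \cite{naifar} derives $d_{\alpha,\lambda}$. Its coefficients are $|\binom{-\alpha}{j}|e^{-\lambda j}$, whereas the update printed there has $|\binom{\alpha}{j}|e^{-\lambda j}$, and the recursion proposed there has $e^{-\lambda j}$. Section \ref{sec:impl} treats both.

We write $g_k=\sum_i\omega_{k,i}\sigma(\ip{z_i}{\theta_k})$, $G_k=G(\theta_k)$ and $v_k=\eta\sum_{j<k}u_j$. Summing \eqref{eq:update} gives
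\begin{equation}\label{eq:conv}
\theta_k=\eta\sum_{j<k}A_{k-j}u_j=\sum_{j<k}c_jv_{k-j}.
\end{equation}

\begin{definition}[Sweeping Path]\label{def:path}
The sweeping path from $v\in P_0$ is the Lipschitz curve $V:[0,\infty)\to\mathbb{R}^p$ with $V(0)=v$, $V(t)\in P_t$ and, for almost every $t$,
\begin{equation}\label{eq:sweep}
\dot V(t)=\sum_i\nu_i(t)z_i,\qquad \nu_i(t)\ge0,\qquad \nu_i(t)=0\ \text{ unless }\ip{z_i}{V(t)}=t.
\end{equation}
\end{definition}

Condition \eqref{eq:sweep} says that $-\dot V$ lies in the normal cone $N_{P_t}(V)$. Moreau \cite{moreau} proved that this inclusion has a unique Lipschitz solution from each feasible point whenever the sets are nonempty, closed, convex and Lipschitz in $t$ for the Hausdorff distance. This applies to separable data, since $P_t+(t'-t)\hat w\subset P_{t'}\subset P_t$ for $t'\ge t$.

The curve $W(s)=e^{-s}V(e^s)$ satisfies $W'\in-W-N_{P_1}(W)$. This is the projected gradient flow of the SVM problem $\min\{\frac12\|w\|^2:w\in P_1\}$.

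\begin{definition}[Alignment Time]
For $0<\eps<1$, $T_\eps(\lambda)$ is the least $k\ge1$ such that $\mu(\theta_j)\ge(1-\eps)\gamma\|\theta_j\|$ for all $j\ge k$.
\end{definition}

\section{Assumptions}\label{sec:assumptions}

Both assumptions are in force throughout.

\begin{assumption}[Separability]
$\|z_i\|\le1$ for all $i$, and $P_1\neq\emptyset$.
\end{assumption}

\begin{assumption}[Unbiased Batches]
$\E[\omega_{k,i}\mid\omega_0,\dots,\omega_{k-1}]=1/n$ for all $k,i$. Runs with different $\lambda$ use the same batches. \emph{Full batches} means $\omega_{k,i}\equiv1/n$.
\end{assumption}

It follows that $\gamma\le1$, that $\mu$ is $1$-Lipschitz, and that for $q_i\ge0$,
\begin{equation}\label{eq:cone}
\gamma\sum_iq_i\le\Big\langle\bar w,\sum_iq_iz_i\Big\rangle\le\Big\|\sum_iq_iz_i\Big\|\le\sum_iq_i .
\end{equation}
In particular $\|u_k\|\le g_k\le\min\{1,e^{-\mu(\theta_k)}\}$. By the optimality conditions for $\hat w$, the vector $\gamma\bar w$ is a convex combination of support vectors, so $\mu(w)\le\gamma\ip{\bar w}{w}$ for all $w$. Finally,
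\begin{equation}\label{eq:loss}
e^{-\mu(\theta)}/(2n)\le\cL(\theta)\le e^{-\mu(\theta)}\qquad\text{if }\mu(\theta)\ge0 .
\end{equation}

\section{Main Results}\label{sec:results}

\begin{lemma}[Tempered Weights]\label{lem:weights}
We have $1=c_0\ge c_1\ge\dots>0$, and the following hold for $k\ge1$.
\begin{enumerate}
\item[(i)] If $\lambda=0$, then $k^\alpha\le A_k\le ek^\alpha$.
\item[(ii)] If $0<\lambda\le1$, then $A_k\ge e^{-1}\min\{k,1/\lambda\}^\alpha$, $\ \lambda^{-\alpha}\le d\le2\lambda^{-\alpha}$, and $d-A_k\le2e^{-\lambda k}/\lambda$.
\item[(iii)] Let $f_j=|\binom\alpha j|e^{-\lambda j}$ and $r_k=1-\sum_{j=1}^{k-1}f_j$. Then $0\le r_k\le1/A_k$ and
\begin{equation}\label{eq:inverse}
v_k=r_k\theta_k+\sum_{j=1}^{k-1}f_j(\theta_k-\theta_{k-j}).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
The ratio $c_{j+1}/c_j=e^{-\lambda}(j+\alpha)/(j+1)$ lies in $(0,1]$. For $\lambda=0$ we have $A_k=\prod_{j=1}^{k-1}(1+\alpha/j)$, and $(1+1/j)^\alpha\le1+\alpha/j\le e^{\alpha/j}$ gives (i). For (ii), use (i) and $e^{-\lambda j}\ge e^{-1}$ for $j<\lceil1/\lambda\rceil$, then $\lambda/2\le1-e^{-\lambda}\le\lambda$ and $c_j\le e^{-\lambda j}$.

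For (iii), the binomial series gives $(1-e^{-\lambda}x)^\alpha=1-\sum_{j\ge1}f_jx^j$. Hence $\sum_{j\ge1}f_j\le1$, and inverting the second convolution in \eqref{eq:conv} gives \eqref{eq:inverse}. Also $\sum_{k\ge1}r_kx^{k-1}=(1-e^{-\lambda}x)^\alpha/(1-x)$, so $\sum_{j<k}c_jr_{k-j}=1$. Since $r_k$ is nonincreasing, $r_kA_k\le1$.
\end{proof}

The next inequality does not involve $\eta$, which is why no step-size restriction appears below.

\begin{lemma}[Memory Inequality]\label{lem:key}
For every $\lambda\ge0$, every $K$ and every sequence of batches,
\[
\sum_{k=1}^K\ip{-\nabla\cL(\theta_k)}{v_k}\le\sum_{k=1}^K\frac{G_k\log(e/G_k)}{A_k}.
\]
\end{lemma}
\begin{proof}
With $q=\sigma(x)$ we have $\ell(x)+x\sigma(x)=-q\log q-(1-q)\log(1-q)\le q\log(e/q)$. By Jensen's inequality,
\begin{equation}\label{eq:entropy}
\cL(\theta)-\ip{\nabla\cL(\theta)}{\theta}\le G(\theta)\log(e/G(\theta)).
\end{equation}
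Convexity gives $\ip{-\nabla\cL(\theta_k)}{\theta_k-\theta_{k-j}}\le\cL(\theta_{k-j})-\cL(\theta_k)$. So \eqref{eq:inverse} yields
\[
\ip{-\nabla\cL(\theta_k)}{v_k}\le r_k\big(\cL(\theta_k)-\ip{\nabla\cL(\theta_k)}{\theta_k}\big)+\Big[\sum_{j=1}^{k-1}f_j\cL(\theta_{k-j})-\cL(\theta_k)\Big].
\]
The brackets have a nonpositive sum over $1\le k\le K$, because $\cL\ge0$ and $\sum_{j\ge1}f_j\le1$. Apply \eqref{eq:entropy} and $0\le r_k\le1/A_k$.
\end{proof}

\begin{theorem}[Fixed Tempering]\label{thm:fixed}
With full batches, for all $\lambda\ge0$ and $k\ge1$, the angle between $\theta_k$ and $\hat w$ is acute and
\[
\tan^2\angle(\theta_k,\hat w)\le\frac{\big(\eta+2\log(2en)\big)\,A_k}{\log\big(1+\eta\gamma^2k/(2n)\big)} .
\]
In particular $\theta_k/\|\theta_k\|\to\bar w$ for every $\lambda>0$.
\end{theorem}
\begin{proof}
Let $a_k=\ip{\bar w}{v_k}$ and $x_k=\gamma\ip{\bar w}{\theta_k}$. By \eqref{eq:cone}, $\ip{\bar w}{u_k}\ge\gamma G_k$. So $a_k$ is increasing, and \eqref{eq:conv} gives $0\le x_k\le\gamma A_ka_k$. Since $\mu(\theta_k)\le x_k$, we have $G_k\ge e^{-x_k}/(2n)$. Also $x_{k+1}-x_k\ge\eta\gamma^2G_k$, so $e^{x_{k+1}}\ge e^{x_k}+\eta\gamma^2/(2n)$. Therefore
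\begin{equation}\label{eq:x}
\log(e/G_k)\le\log(2en)+x_k,\qquad x_k\ge\log\big(1+\eta\gamma^2k/(2n)\big).
\end{equation}
Let $\Pi$ be the projection onto $\bar w^\perp$. Then $\ip{u_k}{\Pi v_k}\le\ip{u_k}{v_k}-\gamma a_kG_k$. Lemma \ref{lem:key} and \eqref{eq:x} give $\sum_{j<k}\ip{u_j}{\Pi v_j}\le\log(2en)\sum_{j<k}G_j$. Put $C=\eta+2\log(2en)$. Expanding the square and using $\|u_j\|^2\le G_j$, we obtain
\[
\|\Pi v_k\|^2\le C\eta\sum_{j<k}G_j\le Ca_k/\gamma .
\]
By \eqref{eq:conv} and Cauchy--Schwarz, $\|\Pi\theta_k\|^2\le A_k\sum_{j<k}c_j\|\Pi v_{k-j}\|^2\le CA_kx_k/\gamma^2$. Divide by $\ip{\bar w}{\theta_k}^2=x_k^2/\gamma^2$ and use \eqref{eq:x}.
\end{proof}

This bound becomes small only when $\log k\gg d$. To see what happens earlier, we first remove the tempering.

\begin{theorem}[Untempered Limit]\label{thm:untempered}
Let $\lambda=0$ and $B=\eta+2\sqrt\eta+2/\alpha$. Almost surely $\sum_kg_k<\infty$, both $v_k$ and $\theta_k/A_k$ converge to a vector $v_\star$, and
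\[
m:=\mu(v_\star)>0,\qquad \log\frac1{\cL(\theta_k)}\sim\frac{m\,k^\alpha}{\Gamma(1+\alpha)} .
\]
Moreover $\gamma^2\,\E\|v_\star\|^2\le B^2$.
\end{theorem}
\begin{proof}
\emph{Convergence.} Let $X^2=\E\|v_{K+1}\|^2$ and $S=\E\sum_{k\le K}g_k=\E\sum_{k\le K}G_k$. Maximizing over $q$ shows $q\log(e/q)\le2q\log k+k^{-2}$. Also $A_k\ge k^\alpha\ge2\alpha\log k$. Expanding $\|v_{K+1}\|^2$, and using unbiasedness and Lemma \ref{lem:key}, gives
\[
X^2\le\eta^2S+2\eta\,\E\sum_{k=1}^K\ip{-\nabla\cL(\theta_k)}{v_k}\le(\eta+2/\alpha)\,\eta S+4\eta .
\]
By \eqref{eq:cone}, $\gamma\eta S\le X$. Hence $X\le(\eta+2/\alpha)/\gamma+2\sqrt\eta\le B/\gamma$ for every $K$. So $\sum g_k$ and $\sum G_k$ are almost surely finite, and $v_k$ has a limit $v_\star$. Fatou's lemma gives the moment bound. Next,
\begin{equation}\label{eq:defect}
A_kv_\star-\theta_k=\eta\sum_{j\ge0}\big(A_k-A_{(k-j)_+}\big)u_j,\qquad 0\le A_k-A_{(k-j)_+}\le\min\{A_k,j\}.
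\end{equation}
Dominated convergence gives $\theta_k/A_k\to v_\star$.

\emph{Strict separation.} Since $G_k\to0$, we have $\mu(\theta_k)\to\infty$, and so $m\ge0$. Suppose that $I=\{i:\ip{z_i}{v_\star}=0\}$ is nonempty. By \eqref{eq:defect},
\[
A_kv_\star-\theta_k=\sum_iq_{k,i}z_i,\qquad 0\le q_{k,i}\le\eta\sum_{j\ge0}j\,\sigma(\ip{z_i}{\theta_j}).
\]
For $i\notin I$ the last series converges, because $\ip{z_i}{\theta_j}$ grows like $j^\alpha$. Put $Y_k=\sum_{i\in I}q_{k,i}z_i$. For $i\in I$ we get $\ip{z_i}{Y_k}=-\ip{z_i}{\theta_k}+\cO(1)$, which is negative for large $k$. Then $Y_k\ne0$, yet $\|Y_k\|^2=\sum_{i\in I}q_{k,i}\ip{z_i}{Y_k}\le0$. This contradiction shows $m>0$. The loss formula follows from \eqref{eq:loss} and $A_k=\Gamma(k+\alpha)/(\Gamma(k)\Gamma(1+\alpha))$.
\end{proof}

From now on $V$ is the sweeping path from $v_\star$. It does not depend on $\lambda$. Its relative margin is $\varrho(t)=\mu(V(t))/(\gamma\|V(t)\|)$.

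\begin{lemma}[Geometry of the Path]\label{lem:path}
\leavevmode
\begin{enumerate}
\item[(i)] $V=v_\star$ on $[0,m]$, and $\mu(V(t))=\max\{m,t\}$ for all $t$.
\item[(ii)] $\|\dot V\|^2=\sum_i\nu_i\le\gamma^{-2}$ almost everywhere.
\item[(iii)] $\varrho$ is continuous and nondecreasing, and increases strictly on $\{t\ge m:\varrho(t)<1\}$. Moreover $\varrho(t)^{-2}\le1+\gamma^2\|v_\star\|^2/t^2$.
\item[(iv)] There are $t_*<\infty$ and $\xi\perp\hat w$ such that $V(t)=t\hat w+\xi$ for $t\ge t_*$. If $\hat w$ is a strictly positive combination of support vectors whose span contains all the data, then $\xi=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The constant curve solves \eqref{eq:sweep} on $[0,m]$. On any interval where $\mu(V(t))-t$ is positive, $V$ is constant and this difference decreases. The difference is zero at $t=m$, so it stays zero.

(ii) Take $t>0$ at which \eqref{eq:sweep} holds, and call $i$ active if $\ip{z_i}{V(t)}=t$. For active $i$, the nonnegative function $s\mapsto\ip{z_i}{V(s)}-s$ vanishes at $t$, so $\ip{z_i}{\dot V(t)}=1$. Hence $\|\dot V\|^2=\sum\nu_i$. By \eqref{eq:cone}, $\gamma\sum\nu_i\le\|\dot V\|$, which gives the bound.

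(iii) The function $\psi(t)=\gamma^2\|V(t)\|^2-t^2$ is nonnegative, and $\psi'=2t(\gamma^2\sum\nu_i-1)\le0$. The claims follow from $\varrho(t)^{-2}=1+\psi(t)/t^2$ for $t\ge m$ and $\varrho(t)=\varrho(m)$ for $t\le m$.

(iv) The vector $\dot V$ lies in the span of the active $z_i$ and has inner product $1$ with each of them. So it is determined by the active set and takes finitely many values. If $\sum\nu_i<\gamma^{-2}$ almost everywhere, then $\psi\to-\infty$, which is impossible. Choose $t_*>0$ as in (ii) with $\sum\nu_i=\gamma^{-2}$. At that time,
\[
\gamma^{-2}\le\sum_i\nu_i\ip{z_i}{\hat w}=\ip{\dot V}{\hat w}\le\|\dot V\|\,\|\hat w\|=\gamma^{-2}.
\]
Thus $\dot V(t_*)=\hat w$, and $\nu_i>0$ only for support vectors. The line $V(t_*)+(t-t_*)\hat w$ stays in $P_t$ and solves \eqref{eq:sweep} with these same $\nu_i$, so it equals $V$ for $t\ge t_*$. For $\xi=V(t_*)-t_*\hat w$ we get $\ip{\hat w}{\xi}=\sum\nu_i\ip{z_i}{\xi}=0$. Also $\ip{z_i}{\xi}\ge0$ for every support vector. Under the extra hypothesis, these two facts make $\xi$ orthogonal to all the data. Since $\xi$ lies in their span, $\xi=0$.
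\end{proof}

\begin{theorem}[Alignment Law]\label{thm:law}
Put $M_k=\max\{mA_k,\log k\}$. Almost surely, for every $\delta>0$ there are $K_0$ and $\lambda_0>0$ such that
\begin{equation}\label{eq:law}
\left\|\theta_k-A_k\,V\!\left(\frac{\log k}{A_k}\right)\right\|\le\delta M_k
\qquad\text{for all }k\ge K_0\text{ and }0\le\lambda\le\lambda_0 .
\end{equation}
The approximating vector has norm at least $M_k$, so the relative error is at most $\delta$. Moreover $\log(1/\cL(\theta_k))\sim M_k$ as $k\to\infty$ and $\lambda\to0$ jointly.
\end{theorem}
\begin{proof}
Write $t_k=(\log k)/A_k$. By Lemma \ref{lem:path}(i), $\mu(A_kV(t_k))=M_k$. This gives the norm bound, and the loss formula then follows from \eqref{eq:law} and \eqref{eq:loss}.

Fix batches for which the conclusions of Theorem \ref{thm:untempered} hold and $k^{-1}\sum_{j<k}\omega_{j,i}\to1/n$ for each $i$. This event has probability one, by the strong law for bounded martingale differences. The rest of the proof is deterministic. Theorem \ref{thm:untempered} covers $\lambda=0$, so let $\lambda>0$ and $J=2\lceil\lambda^{-2}\rceil$. A superscript $0$ marks the untempered run. Below, $o(1)$ refers to $\lambda\to0$ and is uniform in all indices.

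\medskip\noindent\emph{Step 1: up to time $J$ the direction is that of $v_\star$.}
Let $\delta\le m/4$ and $\Delta_k=\eta\sum_{j<k}\|u_j-u_j^0\|$. By \eqref{eq:conv} and $c_j\le1$,
\begin{equation}\label{eq:compare}
\Big\|\frac{\theta_k}{A_k}-v_\star\Big\|\le\Delta_k+\eta\sum_{j\ge0}\min\{1,j/A_k\}\,g_j^0 .
\end{equation}
The last term tends to zero as $A_k\to\infty$. By Lemma \ref{lem:weights}(ii), we can choose $N$ so that it is at most $\delta$ whenever $k\ge N$ and $\lambda\le1/N$, and so that
\[
\eta\sum_{j\ge N}\big(g_j^0+e^{-mj^\alpha/6}\big)\le\delta/3 .
\]
For small $\lambda$ we have $\Delta_N\le\delta/3$, by continuity, and $\eta Je^{-m\lambda^{-\alpha}/6}\le\delta/3$.

Suppose $N\le k<J$ and $\Delta_k\le\delta$. For $N\le j\le k$, \eqref{eq:compare} gives $\mu(\theta_j)\ge(m-2\delta)A_j\ge mA_j/2$. Hence
\begin{equation}\label{eq:smallg}
g_j\le e^{-mA_j/2}\le\exp\big(-m\min\{j,1/\lambda\}^\alpha/6\big).
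\end{equation}
So $\Delta_{k+1}\le\Delta_N+\eta\sum_{j=N}^k(g_j+g_j^0)\le\delta$. By induction, $\theta_k/A_k$ and $v_k$ lie within $2\delta$ of $v_\star$ for $N\le k\le J$. In this range $t_k\le e\max\{k^{-\alpha}\log k,\lambda^\alpha\log J\}$, which is at most $m$ for large $k$ and small $\lambda$. Then $V(t_k)=v_\star$. As $\delta$ was arbitrary, this proves \eqref{eq:law} for $k\le J$. It also shows that, for small $\lambda$,
\begin{equation}\label{eq:handover}
v_J=v_\star+o(1),\qquad g_j\le\lambda^3\quad(J/2\le j<J).
\end{equation}

\medskip\noindent\emph{Step 2: the loss after time $J$.}
If $k\ge J$ and $g_j\le\lambda^3$ for $J/2\le j<k$, then \eqref{eq:conv} and Lemma \ref{lem:weights}(ii) give
\begin{equation}\label{eq:lag}
\|\theta_k-dv_k\|\le\frac{2\eta}{\lambda}\sum_{j<k}e^{-\lambda(k-j)}g_j\le\frac{4\eta}{\lambda^2}\big(\lambda^3+e^{-1/\lambda}\big)\le5\eta\lambda .
\end{equation}
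Split time into blocks by $k_0=J$ and $k_{l+1}=k_l+\lceil\kappa k_l\rceil$. Here $\kappa>0$ is a small constant that depends only on $n$ and $\gamma$, and $\lambda$ is taken small after $\kappa$ is fixed. Define
\[
R_l=\frac1n\sum_ie^{-d\ip{z_i}{v_{k_l}}},\qquad
\pi_{l,i}=\frac{e^{-d\ip{z_i}{v_{k_l}}}}{nR_l},\qquad
h_l=\eta d\,(k_{l+1}-k_l)R_l .
\]
Each $\pi_l$ is a probability vector. We prove by induction on $l$ that
\begin{equation}\label{eq:invariant}
\frac1{R_l}\ge\max\Big\{\frac1{R_0},\frac{\gamma^2}{2}\eta dk_l\Big\},\qquad g_j\le\lambda^3\quad(J/2\le j<k_l).
\end{equation}
By \eqref{eq:handover}, $1/R_0=e^{(m+o(1))d}$, which exceeds every fixed power of $1/\lambda$. So \eqref{eq:invariant} holds for $l=0$, and $2nR_0\le\lambda^3$.

Assume \eqref{eq:invariant} for $l$. Then $h_l\le4\kappa/\gamma^2\le1$. Let $k_l\le k<k_{l+1}$, and suppose $g_j\le2nR_l$ for $k_l\le j<k$. Then \eqref{eq:lag} applies, and
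\begin{equation}\label{eq:inblock}
\|\theta_k-dv_{k_l}\|\le5\eta\lambda+2nh_l\le\log2 .
\end{equation}
Hence $\sigma(\ip{z_i}{\theta_k})\le2nR_l\pi_{l,i}$ for every $i$, and $g_k\le2nR_l\le\lambda^3$. By induction on $k$, these bounds hold throughout the block.

Since $\sigma(x)=e^{-x}(1-\sigma(x))$, \eqref{eq:inblock} also gives $\sigma(\ip{z_i}{\theta_k})=nR_l\pi_{l,i}(1+\cO(\kappa)+o(1))$. The block starts after time $J$ and has length at least $\kappa k_l$, so the average of $\omega_{k,i}$ over it is $1/n+o(1)$. Therefore
\begin{equation}\label{eq:increment}
v_{k_{l+1}}-v_{k_l}=\frac{h_l}{d}\sum_i(1+\zeta_{l,i})\,\pi_{l,i}z_i,\qquad \zeta_{l,i}=\cO(\kappa)+o(1).
\end{equation}
The implied constants depend only on $n$ and $\gamma$. Taylor expansion now gives
\[
\frac{R_l}{R_{l+1}}=\Big(\sum_i\pi_{l,i}\,e^{-d\ip{z_i}{v_{k_{l+1}}-v_{k_l}}}\Big)^{-1}
=1+h_l\Big(\Big\|\sum_i\pi_{l,i}z_i\Big\|^2+\cO(\kappa)+o(1)\Big).
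\]
The squared norm lies in $[\gamma^2,1]$ by \eqref{eq:cone}. For small $\kappa$ and $\lambda$ we thus have $|\zeta_{l,i}|\le1$ and
\begin{equation}\label{eq:ratio}
1+\gamma^2h_l/2\le R_l/R_{l+1}\le1+2h_l .
\end{equation}
Equivalently, $1/R_{l+1}-1/R_l$ lies between $\gamma^2/2$ and $2$ times $\eta d(k_{l+1}-k_l)$. This proves \eqref{eq:invariant} for $l+1$. It also gives $1/R_l\le1/R_0+2\eta dk_l$. Consequently
\begin{equation}\label{eq:clock}
\tau_l:=\frac1d\log\frac1{R_l}=\max\Big\{m,\frac{\log k_l}{d}\Big\}+o(1).
\end{equation}

\medskip\noindent\emph{Step 3: comparison with the path.}
Let $D_l=v_{k_l}-V(\tau_l)$. By \eqref{eq:ratio} and the definition of $\pi_l$,
\begin{equation}\label{eq:slack}
\frac{\gamma^2h_l}{4d}\le\tau_{l+1}-\tau_l\le\frac{2h_l}{d},\qquad
\ip{z_i}{v_{k_l}}=\tau_l+\frac1d\log\frac1{n\pi_{l,i}} .
\end{equation}
Since $V(\tau_l)\in P_{\tau_l}$, we have $\ip{z_i}{D_l}\le d^{-1}\log(1/\pi_{l,i})$ for all $i$. The entropy of $\pi_l$ is at most $\log n$, so \eqref{eq:increment} gives
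\[
\ip{v_{k_{l+1}}-v_{k_l}}{D_l}\le2h_l(\log n)/d^2 .
\]
If $i$ is active for $V$ at some $t\in[\tau_l,\tau_{l+1}]$, then Lemma \ref{lem:path}(ii) and \eqref{eq:slack} give
\[
-\ip{z_i}{D_l}\le(1+\gamma^{-1})(\tau_{l+1}-\tau_l)+(\log n)/d=\cO(1/d).
\]
Integrating \eqref{eq:sweep}, with $\sum\nu_i\le\gamma^{-2}$, yields $-\ip{V(\tau_{l+1})-V(\tau_l)}{D_l}\le\cO(h_l/d^2)$. Finally, $\|D_{l+1}-D_l\|^2=\cO(h_l^2/d^2)$. These three estimates and \eqref{eq:slack} give
\[
\|D_{l+1}\|^2\le\|D_l\|^2+C(\tau_{l+1}-\tau_l)/d,\qquad C=C(n,\gamma).
\]
By \eqref{eq:handover} and \eqref{eq:clock}, $D_0=o(1)$. Hence $\|D_l\|^2\le o(1)+C\tau_l/d$, and so $\|D_l\|=o(1)\,\tau_l$.

For $k_l\le k<k_{l+1}$ we have \eqref{eq:inblock}, $\log(k/k_l)\le1$ and $A_k=(1+o(1))d$. So \eqref{eq:clock} gives $\tau_l=(1+o(1))\max\{m,t_k\}$. Since $V$ is Lipschitz and $V(t_k)=V(\max\{m,t_k\})$, we conclude that $\|\theta_k/A_k-V(t_k)\|=o(1)\max\{m,t_k\}$. This is \eqref{eq:law} for all $k\ge J$.
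\end{proof}

\begin{theorem}[Alignment Time]\label{thm:time}
\leavevmode
\begin{enumerate}
\item[(a)] Almost surely, for every $0<\eps<1-\varrho(0)$,
\[
\lim_{\lambda\to0}\frac{\log T_\eps(\lambda)}{d_{\alpha,\lambda}}=t_\eps,
\]
where $t_\eps>m>0$ is the unique solution of $\varrho(t_\eps)=1-\eps$. For every $\eps\in(0,1)$, the upper limit of this ratio is at most $\gamma\|v_\star\|/\sqrt{2\eps}$.
\item[(b)] With full batches and $n,p\ge2$, we have $\varrho(0)<1$ for Lebesgue-almost every separable dataset.
\item[(c)] With full batches, the upper limit is at most $B/\sqrt{2\eps}$ on every dataset. On a two-point dataset, $t_\eps\ge\eta/(64\sqrt{2\eps})$ for all small $\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Fix $t>0$. By Theorem \ref{thm:law}, $\mu(\theta_k)/(\gamma\|\theta_k\|)=\varrho(t_k)+o(1)$ uniformly over $k\ge e^{td}$. All these $k$ have $t_k\ge t$, and $t_k\to t$ for $k=\lceil e^{td}\rceil$. So for small $\lambda$ we have $T_\eps\le\lceil e^{td}\rceil$ if $\varrho(t)>1-\eps$, and $T_\eps>e^{td}$ if $\varrho(t)<1-\eps$. Now apply Lemma \ref{lem:path}(iii), noting that $(1-\eps)^{-2}>1+2\eps$.

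(b) Let $\Omega$ be the open set of separable datasets with all $\|z_i\|<1$. It is the union, over unit vectors $w$, of the convex sets of datasets separated by $w$. Two of these sets meet when $\ip{w}{w'}>0$. Since $p\ge2$, $\Omega$ is connected.

We claim that $v_\star$ is real-analytic on $\Omega$. Fix a dataset in $\Omega$, with its $v_\star$, $m$ and $u_j^0$. Run the untempered recursion on nearby complex data, extending the inner product bilinearly. Inequality \eqref{eq:compare} holds for this run. Take $\delta=m/8$ and $N$ as in Step 1, with also $mN^\alpha\ge3$. On a small complex neighbourhood, $u_0,\dots,u_{N-1}$ are holomorphic, $\Delta_N\le\delta/3$, $\|z_i\|\le1$ and $\operatorname{Re}\ip{z_i}{v_\star}\ge3m/4$.

If $j\ge N$ and $\Delta_j\le\delta$, then $\operatorname{Re}\ip{z_i}{\theta_j}\ge mj^\alpha/2\ge1$. On $\operatorname{Re}x\ge1$, $\sigma$ is holomorphic and $|\sigma(x)|\le2e^{-\operatorname{Re}x}$. So $u_j$ is holomorphic and $\|u_j\|\le e^{-mj^\alpha/6}$. The induction of Step 1 therefore continues for all $j$. The series $\eta\sum_ju_j$ converges uniformly on the neighbourhood, which proves the claim.

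If $\varrho(0)=1$, then $v_\star$ is a multiple of $\hat w$. If two indices $i\ne j$ give support vectors, then $\ip{z_i-z_j}{v_\star}=0$. If only $i$ does, then $z_i\wedge v_\star=0$. None of these finitely many analytic equations holds identically on $\Omega$. The first fails when $z_j=z_i/2$, because $m>0$. The second fails when $z_i=\mathbf e_1/2$ and all other points equal $\mathbf e_2/2$. Hence each holds only on a null set.

(c) The upper bound follows from (a) and Theorem \ref{thm:untempered}. For the lower bound take $z_1=(1/4,0)$ and $z_2=(1/2,1/2)$, so that $\hat w=(4,0)$. The first gradient alone shows that the second coordinate $b$ of $v_\star$ is at least $\eta/8$. Checking \eqref{eq:sweep} gives $V(t)=(4\max\{m,t\},b)$. So $\varrho(t)^{-2}=1+b^2/(16t^2)$ for $t\ge m$, and $t_\eps\ge b(1-\eps)/(4\sqrt{2\eps})$ for small $\eps$.
\end{proof}

\section{Implementation}\label{sec:impl}

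The implementation proposed in \cite{naifar} keeps one buffer, multiplies it by $e^{-\lambda}$ and adds the new gradient. Unrolling it gives the weights $e^{-\lambda j}$, whatever the nominal order. It is therefore the heavy-ball method, which is Definition \ref{def:update} with $\alpha=1$. All results of Section \ref{sec:results} apply to it. With momentum $\beta=e^{-\lambda}\to1$ and $\eta$ fixed, Theorem \ref{thm:time}(a) reads
\[
T_\eps=\exp\Big(\frac{t_\eps+o(1)}{1-\beta}\Big).
\]

The printed weights $|\binom\alpha j|e^{-\lambda j}$ behave differently. Their sum is $2-(1-e^{-\lambda})^\alpha\le2$, so they cause no delay that grows as $\lambda\to0$.

\begin{lemma}[Printed Weights]
Use $c_j=|\binom\alpha j|e^{-\lambda j}$ in \eqref{eq:update}, with full batches. Then $\theta_k/\|\theta_k\|\to\bar w$ uniformly in $\lambda\ge0$.
\end{lemma}
\begin{proof}
Let $A_\infty=\sum_jc_j\in[1,2]$ and $S_k=\sum_{j<k}G_j$. The proof of \eqref{eq:x} uses only $c_0=1$ and $c_j\ge0$. So $2\eta S_k\ge\|\theta_k\|\ge x_k\to\infty$ uniformly in $\lambda$. The tails $A_\infty-A_k$ tend to zero uniformly in $\lambda$, and $G_j\le1$. Hence for each $\delta>0$, \eqref{eq:conv} gives
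\[
\|\theta_k-A_\infty v_k\|\le\delta S_k+C_\delta,
\]
with $C_\delta$ independent of $k$ and $\lambda$. By \eqref{eq:entropy} and \eqref{eq:x}, $\ip{u_k}{\Pi\theta_k}\le\ip{u_k}{\theta_k}-G_kx_k\le G_k\log(2en)$. Thus $\ip{u_k}{\Pi v_k}\le G_k(\delta S_k+C_\delta')$, and summing gives $\|\Pi v_k\|^2\le2\eta\delta S_k^2+C_\delta''S_k$. Since $\ip{\bar w}{v_k}\ge\gamma\eta S_k$, it remains to let $k\to\infty$ and then $\delta\to0$.
\end{proof}

\section{Application to Imbalanced Classification}\label{sec:app}

The separator $v_\star$ can be much worse than the SVM. We show this on a simple model of a rare diagnosis, with full batches:
\[
z_1=\dots=z_{n-1}=(1,0),\qquad z_n=(0,1).
\]
The SVM ignores the repetitions, so $\hat w=(1,1)$ and $\gamma=1/\sqrt2$ for every $n$.

\begin{lemma}[Margin of a Rare Example]
Here $v_\star=(a,b)$ with $\eta/4\le a\le\sqrt2B$ and $b=\Theta(n^{-\alpha/(1+\alpha)})$ as $n\to\infty$. The path is $V(t)=(\max\{a,t\},\max\{b,t\})$.
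\end{lemma}
\begin{proof}
The first gradient and Theorem \ref{thm:untempered} give the bounds on $a$. The stated curve satisfies Definition \ref{def:path}. For $\lambda=0$, the second coordinate $y_k\ge0$ of $\theta_k$ satisfies $y_k=h\sum_{j<k}A_{k-j}\sigma(y_j)$ with $h=\eta/n$, and $b=h\sum_j\sigma(y_j)$.

Assume $h\le1$ and put $N=\lceil h^{-1/(1+\alpha)}\rceil$, so that $1\le hN^{1+\alpha}\le4$. For $k\le N$, Lemma \ref{lem:weights}(i) gives $y_k\le ehN^{1+\alpha}/2\le2e$. With $c=\sigma(2e)$ we get
\[
b\ge h\sum_{j<N}\sigma(y_j)\ge chN\ge cN^{-\alpha}.
\]
It follows that $y_{N+l}\ge A_l\,cN^{-\alpha}\ge c(l/N)^\alpha$. Hence $b\le hN+h\sum_{l\ge0}e^{-c(l/N)^\alpha}=\cO(hN)$. Finally, $hN=\Theta(h^{\alpha/(1+\alpha)})$.
\end{proof}

\subsection*{Key Observations}

Table \ref{tab:stages} lists the stages that Theorem \ref{thm:law} gives on any separable dataset.

\begin{table}[htbp]
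\centering
\caption{Leading-order behaviour of TFGD as $\lambda\to0$}\label{tab:stages}
\begin{tabular}{llcc}
\toprule
Stage & Iterations & Direction & $\log(1/\cL(\theta_k))$\\
\midrule
Fast descent & $1\ll k\ll1/\lambda$ & $v_\star$ & $mk^\alpha/\Gamma(1+\alpha)$\\
Plateau & $1/\lambda\ll k\le e^{md}$ & $v_\star$ & $md$\\
Alignment & $k=e^{td}$, $t>m$ & $V(t)$ & $\log k$\\
\bottomrule
\end{tabular}
\end{table}

\begin{itemize}
\item \textbf{Small Loss, Poor Margin}: On the plateau the loss is exponentially small in $d$. In the example, the relative margin there is only $\Theta(n^{-\alpha/(1+\alpha)})$.
\item \textbf{Slow Repair}: In the example $\varrho(t)\le\sqrt2\,t/a$ for $t\ge b$. For large $n$, reaching half of the best margin therefore takes at least $\exp((\eta/12+o(1))d)$ steps.
\item \textbf{Finite Arrival}: The path reaches the SVM direction exactly, at $t=a$. By Lemma \ref{lem:path}(iv), arrival at a finite $t$ occurs on all data satisfying the non-degeneracy assumption of \cite{wbl}.
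\item \textbf{Batch Noise}: Sampling affects the leading order only through the starting point $v_\star$.
\end{itemize}

\section{Conclusion and Future Work}\label{sec:conc}

On separable data, the alignment coefficient of TFGD has two effects:
\begin{itemize}
\item \textbf{On the Loss}: The loss falls to $e^{-(m+o(1))d_{\alpha,\lambda}}$ within polynomially many steps in $d_{\alpha,\lambda}$.
\item \textbf{On the Classifier}: The direction then stays fixed for $e^{(m+o(1))d_{\alpha,\lambda}}$ steps, before it follows the projected gradient flow to the SVM.
\end{itemize}

Theorems \ref{thm:law} and \ref{thm:time} are asymptotic, and their thresholds are not explicit. The experiment in \cite{naifar} has $d_{0.6,0.5}\approx1.75$, so they make no prediction about it. We have run no experiments.

\textbf{Future Directions} include:
\begin{itemize}
\item Explicit lower bounds on $m$ in terms of $n$ and $\gamma$
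\item Random reshuffling, for which only Theorem \ref{thm:untempered} needs a new argument
\item An alignment law for homogeneous neural networks
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{naifar} O. Naifar. Theoretical framework for tempered fractional gradient descent: application to breast cancer classification. arXiv:2504.18849, 2025.
\bibitem{wdbc} W. Wolberg, W. N. Street, O. Mangasarian. Breast Cancer Wisconsin (Diagnostic), dataset documentation. UCI Machine Learning Repository, 1995.
\bibitem{soudry} D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. \emph{JMLR} 19, 2018.
\bibitem{ji} Z. Ji, M. Telgarsky. The implicit bias of gradient descent on nonseparable data. \emph{COLT}, 2019.
\bibitem{nacson} M. S. Nacson, N. Srebro, D. Soudry. Stochastic gradient descent on separable data: exact convergence with a fixed learning rate. \emph{AISTATS}, 2019.
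\bibitem{wbl} J. Wu, V. Braverman, J. D. Lee. Implicit bias of gradient descent for logistic regression at the edge of stability. \emph{NeurIPS}, 2023.
\bibitem{wang} B. Wang, Q. Meng, H. Zhang, R. Sun, W. Chen, Z.-M. Ma, T.-Y. Liu. Does momentum change the implicit regularization on separable data? \emph{NeurIPS}, 2022.
\bibitem{wbty} J. Wu, P. Bartlett, M. Telgarsky, B. Yu. Large stepsize gradient descent for logistic loss: non-monotonicity of the loss improves optimization efficiency. \emph{COLT}, 2024.
\bibitem{kale} S. Kale, P. Manupriya, P. Marion, F. Bach, A. Raj. Exponential convergence of (stochastic) gradient descent for separable logistic regression. arXiv:2602.18946, 2026.
\bibitem{gong} X. Gong, A. Li. Improved convergence of large stepsize gradient descent for logistic regression. arXiv:2610.06675, 2026.
\bibitem{bao} H. Bao. Non-asymptotic implicit bias of logistic regression at early-stage gradient descent dynamics. arXiv:2608.04382, 2026.
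\bibitem{aggarwal} A. Aggarwal. Convergence analysis of fractional gradient descent. \emph{TMLR}, 2024.
\bibitem{lee} H. Lee, J. Lee, H. Kim. Fast and scalable Caputo fractional gradient descent via perturbation-preserving memory compression. arXiv:2607.15505, 2026.
\bibitem{yarotsky} D. Yarotsky. Corner gradient descent. arXiv:2504.12519, 2025.
\bibitem{cattaneo} M. D. Cattaneo, B. Shigida. How memory in optimization algorithms implicitly modifies the loss. arXiv:2502.02132, 2025.
\bibitem{zf} G. Zames, P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. \emph{SIAM J. Control} 6, 1968.
\bibitem{cutkosky} A. Cutkosky. Anytime online-to-batch, optimism and acceleration. \emph{ICML}, 2019.
\bibitem{novikoff} A. B. J. Novikoff. On convergence proofs on perceptrons. \emph{Symposium on the Mathematical Theory of Automata}, 1962.
\bibitem{gutkin} E. Gutkin. Asymptotics of trajectories for cone potentials. \emph{Physica D} 17, 1985.
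\bibitem{gorni} G. Gorni, G. Zampieri. Complete integrability for Hamiltonian systems with a cone potential. \emph{J. Differential Equations} 85, 1990.
\bibitem{moreau} J. J. Moreau. Evolution problem associated with a moving convex set in a Hilbert space. \emph{J. Differential Equations} 26, 1977.
\bibitem{moroshko} E. Moroshko et al. Implicit bias in deep linear classification: initialization scale vs training accuracy. \emph{NeurIPS}, 2020.
\bibitem{pesme} S. Pesme, N. Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. \emph{NeurIPS}, 2023.
\end{thebibliography}

\end{document}
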